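# Lower Bounds and an Optimal Convex Regulariser for Learning Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chapter 7 of Defazio's thesis replaces the $L_1$ penalty of covariance selection by a submodular relaxation of a prior on node degrees, and supports it by experiments. We determine how much this regulariser can gain, and how much any method can gain, in squared error in the Gaussian large-sample limit of the problem.

We find the leading-order risk of the optimally tuned relaxation on every graph without isolated nodes. On sparse graphs it never improves on $L_1$ by more than a factor of four. For power-law degrees with exponent 2 the factor tends to $16/(4+\pi)$. For exponents above 2, no estimator improves on $L_1$ at leading order.

We also find the minimax risk for every such degree sequence, and construct a norm that attains it up to lower-order terms. The norm needs only a bound on the number of edges, and its proximal operator is a semidefinite program of polynomial size. At exponent 2, with $n$ nodes and $m$ edges, its risk is $O(m\log\log n)$. The submodular relaxation and the hub graphical lasso both have risk of order at least $m\log n$, however they are tuned. Our upper bound extends to covariance selection with finitely many samples.

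## 1 Introduction and Overview

Many networks have a few nodes of very high degree. An estimator that expects such hubs can accept weaker evidence for the edges that touch them. Defazio (2014, Chapter 7), following Defazio and Caetano (2012), turned this idea into a convex regulariser. That chapter compares several weight sequences on graphs with power-law exponents 2 and 3. It does not determine the best weights, or whether another convex regulariser could do substantially better.

We answer both questions for worst-case squared error. The table gives the leading-order results for a graph with degrees $d_i$.

| Method, optimally tuned | Contribution of edge $ij$ | Total, exponent $>2$ | Total, exponent $2$ |
|---|---|---|---|
| $L_1$ | $2\log\frac{n^2}{2m}$ | $2m\log n$ | $2m\log n$ |
| Submodular relaxation | $\frac12\big(\sqrt{\log(n/d_i)}+\sqrt{\log(n/d_j)}\big)^2$ | $2m\log n$ | $(\frac12+\frac\pi8)m\log n$ |
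| Hub norms | at least $2\log\frac{n}{\max(d_i,d_j)}$ | $2m\log n$ | at least $\frac12m\log n$ |
| New norm, and minimax risk | $2\log\frac{2m}{d_id_j}$ | $2m\log n$ | $O(m\log\log n)$ |

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 introduces the new norm. Section 5 discusses earlier work. The proofs are in Section 6.

## 2 Problem Setup

### 2.1 Notation

Throughout, $G$ is a simple graph with $n$ nodes, $m$ edges and degrees $d_i\ge1$. In particular $m\ge n/2$. We write
$$\ell=\log n,\qquad \bar d=2m/n,\qquad a_i=\log(n/d_i),\qquad \eta=m\sqrt{\ell\log\ell}.$$
The quantity $\eta=o(m\log n)$ is our error term. The letters $c,C$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant.

We identify a vector indexed by pairs of nodes with a symmetric matrix with zero diagonal. Thus $\langle X,Y\rangle=\sum_{i<j}X_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$. Row $i$ without its diagonal entry is $X_{i*}$. The sum of the $k$ largest absolute entries of $v$ is $\operatorname{top}_k(v)$; if $v$ has fewer than $k$ entries, we sum them all.

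### 2.2 The large-sample limit

Given $N$ centred Gaussian samples with second-moment matrix $S$, regularised covariance selection minimises
$$\operatorname{tr}(\Theta S)-\log\det\Theta+2\sigma R(\Theta_{\rm off})\tag{1}$$
over positive definite $\Theta$. Here $R$ is a norm on the off-diagonal entries.

Suppose the true precision matrix is $I-X/\sqrt N$, and take $\sigma=1/\sqrt N$. As $N\to\infty$, $\sqrt N S_{\rm off}$ converges in distribution to
$$Y=X+Z,\qquad Z_{ij}\sim\mathcal N(0,1)\text{ independently for }i<j.\tag{2}$$
Expanding $\log\det$ to second order and using convexity, as in Knight and Fu (2000), the rescaled estimate converges in distribution to
$$\operatorname{prox}_R(Y)=\arg\min_V\left\{\tfrac12\|V-Y\|^2+R(V)\right\}.$$

Except in Theorem 7, we work in model (2). The **risk** of $R$ on $G$ is
$$\rho(R,G)=\sup_{\operatorname{supp}X\subseteq G}\mathbb E\|\operatorname{prox}_R(X+Z)-X\|^2 .$$
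Squared errors on the original scale are divided by $N$, so a ratio of risks corresponds to a ratio of sample sizes.

### 2.3 Row-wise regularisers

Let $\psi$ be a *symmetric* norm on $\mathbb R^{n-1}$, meaning one that is invariant under permutations and sign changes. It defines a **row-sum norm** and a **hub norm**, respectively:
$$\sum_i\psi(X_{i*}),\qquad\qquad \min\Big\{\sum_i\psi(V_{i*}):V+V^T=X\Big\}.$$

The submodular relaxation is the row-sum norm
$$\Omega_\lambda(X)=\sum_i\sum_{k=1}^{n-1}\lambda_k|X_{i,(k)}|,\qquad\lambda_1\ge\dots\ge\lambda_{n-1}\ge0,\quad\lambda_1>0,$$
where each row is sorted by decreasing absolute value. The $\lambda_k$ are the increments of the thesis's concave degree function $h$, multiplied by the prior strength.

The $L_1$ norm belongs to both classes. The penalty of the hub graphical lasso (Tan et al., 2014) is a hub norm, with $\psi$ the infimal convolution of an $L_1$ norm and a sparse-group norm.

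## 3 Lower Bounds

Define
$$r_1=2m\log\frac{n^2}{2m},\qquad r_\Omega=\frac12\sum_{ij\in G}(\sqrt{a_i}+\sqrt{a_j})^2,\qquad r_{\rm hub}=2\sum_{ij\in G}\min(a_i,a_j),$$
$$r_*=2\sum_{ij\in G}\log\frac{2m}{d_id_j}=2m\log(2m)-2\sum_id_i\log d_i .$$
Note that $r_*$ depends only on the degree sequence.

### 3.1 Limits of row-wise regularisers

The lower bounds in our first theorem allow the regulariser to be tuned with full knowledge of $G$.

**Theorem 1.** For every $G$:

1. $\inf_{t>0}\rho(t\|\cdot\|_1,G)=r_1+O(\eta)$.
2. Every row-sum norm has risk at least $r_\Omega-C\eta$. Every hub norm has risk at least $r_{\rm hub}-C\eta$.
3. The weights $\lambda_k=\sqrt{\frac12\log(n\ell/k)}$ give $\rho(\Omega_\lambda,G)\le r_\Omega+C\eta$.

So one weight sequence is optimal on all graphs at once, up to $O(\eta)$.

**Corollary 2.** We have $\frac14(r_1+r_*)\le r_\Omega\le\frac12(r_1+r_*)$. If $m\le n^{2-\epsilon}$ for a fixed $\epsilon>0$, no row-sum norm improves on the best $L_1$ penalty by more than a factor $4+o(1)$. Stars attain this factor.

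### 3.2 Limits of arbitrary estimators

**Theorem 3.** Let $\mathcal X$ be the set of $X$ whose support is contained in some graph with the same degrees as $G$. Every estimator $\hat X$, even one that is told the degree of each node, satisfies
$$\sup_{X\in\mathcal X}\mathbb E\|\hat X(Y)-X\|^2\ge r_*-C\eta .$$

## 4 A New Convex Regulariser

The entries of $Z$ that exceed about $\sqrt{2\log(n/d)}$ form a graph with degrees near $d$. A row-wise norm that suppresses this noise must also shrink every other graph with degrees at most $d$ by about that amount. However, the noise graph is an expander, whereas the edges between hubs are concentrated on few nodes. We use a spectral constraint to tell the two apart.

### 4.1 Method

Fix a bound $M\ge m$ on the number of edges.

**Definition 4.** A non-negative $n\times n$ matrix $A$ is **$(\alpha,\beta)$-certified** if there are non-negative matrices $U,V$, a matrix $Q$ and vectors $x,y$ such that
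$$A\le U+V+Q\ \text{ entrywise},\qquad\begin{pmatrix}\operatorname{diag}x&Q\\Q^T&\operatorname{diag}y\end{pmatrix}\succeq0,$$
and, for all $i$ and $j$,
$$\operatorname{top}_{\lceil2M/\beta\rceil}(\text{row $i$ of }U)+x_i\le\alpha,\qquad\operatorname{top}_{\lceil2M/\alpha\rceil}(\text{column $j$ of }V)+y_j\le\beta .$$

For $\alpha,\beta$ in the grid $\{2^k/\ell^2:k=0,\dots,\lfloor\log_2n\rfloor\}$, put
$$\tau_{\alpha\beta}=2\log_+\frac{\ell^4M}{\alpha\beta},\qquad A^{\alpha\beta}(W)_{ij}=\frac{(W_{ij}^2-\tau_{\alpha\beta})_+}{4\ell}.$$
Let $K_M$ be the set of $W$ such that all $W_{ij}^2\le4\ell$ and every $A^{\alpha\beta}(W)$ is $(\alpha,\beta)$-certified. The new regulariser is
$$R_M(X)=\max_{W\in K_M}\langle W,X\rangle .$$

Certified matrices form a compact convex set that is closed under decreasing entries. Each entry of $A^{\alpha\beta}(W)$ is convex and non-decreasing in $|W_{ij}|$. Hence $K_M$ is compact, convex and closed under decreasing absolute values. It also contains a neighbourhood of zero, so $R_M$ is a norm. It is invariant under relabelling the nodes.

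By the Moreau decomposition, $\operatorname{prox}_{R_M}(Y)$ is $Y$ minus its projection onto $K_M$. This projection is a semidefinite program with $O(n^2\log^2n)$ variables.

### 4.2 Guarantees

**Theorem 5.** For every $G$ with $m\le M$,
$$\rho(R_M,G)\le r_*+2m\log(M/m)+Cm\log\log n .$$

This matches Theorem 3 up to $o(m\log n)$ whenever $M\le mn^{o(1)}$. So at leading order, convexity, tractability and ignorance of the degrees cost nothing.

**Corollary 6.** Fix $\gamma\ge2$ and $b>0$. Consider graphs with $d_k=b(n/k)^{1/(\gamma-1)}+O(1)$ as $n\to\infty$, and take $M=\lceil n\log n\rceil$.

1. If $\gamma>2$, the minimax risk and the best $L_1$ risk are both $(2+o(1))m\log n$.
2. If $\gamma=2$, the best $L_1$ risk is $(2+o(1))m\log n$, and the best risk of $\Omega_\lambda$ is $(\frac12+\frac\pi8+o(1))m\log n$. Every hub norm has risk at least $(\frac12-o(1))m\log n$. The risk of $R_M$ is $O(m\log\log n)$.

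An example with $\gamma=2$ joins distinct $i,j\in\{1,\dots,n\}$ whenever their product is at most $n$.

Upper bounds transfer to the original problem without requiring weak edges.

**Theorem 7.** Let the true precision matrix $\Theta$ have eigenvalues in $[1/\kappa,\kappa]$ and off-diagonal support in $G$. Let $R$ be a norm, put $r=\rho(R,G)+n$, and let $\delta\in(0,1)$. If $N\ge C\kappa^4r/\delta$ and $\sigma=3\kappa\sqrt{2/N}$, then with probability at least $1-\delta$ the minimiser of (1) satisfies
$$\|\hat\Theta-\Theta\|_F^2\le\frac{C\kappa^6r}{\delta N}.$$

At exponent 2, and for fixed $\kappa$ and $\delta$, the norm $R_M$ therefore gives squared error $O(m\log\log n/N)$.

## 5 Relation to Existing Methods

**Degree priors.** Liu and Ihler (2011) proposed a non-convex reweighted penalty for scale-free graphs. The convex relaxation $\Omega_\lambda$ builds on Bach (2010). Later work on hubs includes the overlap norms of Mohan et al. (2014) and Tan et al. (2014), and the weighted lasso of McGillivray et al. (2020). Tandon and Ravikumar (2013) proved lower bounds for structure recovery in discrete power-law models. The standard squared-error bound for $L_1$ covariance selection is $O((n+m)\log n/N)$ (Rothman et al., 2008). We know of no earlier sharp risk formula for a degree prior, or for the minimax problem with a given degree sequence.

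**Unstructured sparsity.** Part 1 of Theorem 1 is classical (Donoho et al., 1992) and is included for comparison. The row penalty in $\Omega_\lambda$ is now known as SLOPE. Su and Candès (2016) showed that SLOPE with Gaussian quantile weights attains the sharp minimax constant for sparse vectors. The weights in Theorem 1 are essentially half of theirs. Our results show that applying SLOPE to each row does not give the corresponding optimality for graphs.

**Techniques.** The risk formula in Lemma 8(a) is due to Oymak and Hassibi (2016). Obozinski and Bach (2012) defined dual balls through combinatorial constraints on squared entries. Spectral certificates that a random graph has no dense subgraph are standard; see Bhaskara et al. (2010). The additional property we need is that a sparse signal cannot use up the part of the certificate needed by the noise (Lemmas 10 and 11). The proof of Theorem 3 uses the switchings of McKay (1981), with a Gaussian version of the planting argument of Mossel et al. (2022).

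## 6 Theory

### 6.1 Standard tools

We use the following known facts.

**Gaussian tails.** For standard normal $z$ and $t\ge0$, each of $P(|z|>t)$, $\mathbb E(z-t)_+$ and $\mathbb E(|z|-t)_+^2$ is at most $e^{-t^2/2}$. Also $P(|z|>t)\ge ce^{-(t+1)^2/2}$.

**Chernoff bounds.** A sum of independent $[0,1]$ variables with mean $\nu$ is at least $t>0$ with probability at most $(e\nu/t)^t$. For $0<\epsilon\le1$, it lies outside $(1\pm\epsilon)\nu$ with probability at most $2e^{-\epsilon^2\nu/3}$.

**Matrix Bernstein inequality** (Tropp, 2012). Let a symmetric $n\times n$ matrix have zero diagonal and independent centred entries above it. Suppose these are at most 1 in absolute value and have variance at most $p$. Then its operator norm exceeds $t$ with probability at most $2n\exp(-t^2/(2np+2t/3))$.

**Ky Fan dominance.** If $\operatorname{top}_k(v)\le\operatorname{top}_k(u)$ for all $k$, then $\psi(v)\le\psi(u)$ for every symmetric norm $\psi$.

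We also need two elementary bounds:
$$\sum_{j\le k}\sqrt{\tfrac12\log(k/j)}\le k,\tag{3}$$
$$\sum_{ij\in G}\log_+\frac{d_id_j}{2m}\le\sum_{i<j}\frac{d_id_j}{2m}\le m.\tag{4}$$
The first follows from Cauchy–Schwarz and $k!\ge(k/e)^k$.

Let $K$ be the dual unit ball of a norm $R$. Recall that $\partial R(X)$ is the set of maximisers of $\langle W,X\rangle$ over $K$.

**Lemma 8.**

(a) $\rho(R,G)=\sup_{\operatorname{supp}X\subseteq G}\mathbb E\operatorname{dist}^2(Z,\partial R(X))$.

(b) If $W\in K$ is supported on $G$, then $\rho(R,G)\ge\|W\|^2$.

(c) Let $X$ and $W\in\partial R(X)$ be supported on $G$, and fix $T_e\ge0$ for $e\notin G$. Let $\tilde W$ equal $W$ on $G$, and equal $Z_e$ clipped to $[-T_e,T_e]$ elsewhere. If $P(\tilde W\notin K)\le n^{-5}$, then
$$\mathbb E\operatorname{dist}^2(Z,\partial R(X))\le\|W\|^2+m+\sum_{e\notin G}e^{-T_e^2/2}+1 .$$

*Proof.* (a) If $W\in\partial R(X)$, then $\operatorname{prox}_R(X+W)=X$. Non-expansiveness gives "$\le$". Conversely, the error at the signal $tX$ is $Z-\Pi_K(tX+Z)$. As $t\to\infty$, every limit point of this projection lies in $\partial R(X)$. Fatou's lemma gives "$\ge$".

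(b) Take $X=W\ne0$. Every subgradient has inner product $R(X)\ge\|X\|^2$ with $X$. The distance from $Z$ to $\partial R(X)$ is therefore at least $|R(X)-\langle Z,X\rangle|/\|X\|$, whose mean square is at least $\|X\|^2$.

(c) Any element of $K$ that agrees with $W$ on $G$ is a subgradient. Use $\tilde W$ when it lies in $K$, and $W$ otherwise. The coordinates in $G$ contribute $\|W\|^2+m$. Clipping contributes at most the displayed sum. By Cauchy–Schwarz, the exceptional event adds at most $\binom n2\sqrt{3n^{-5}}\le1$. ∎

### 6.2 Proof of Theorem 1: parts 1 and 2

For part 1, Lemma 8(a) gives
$$\rho(t\|\cdot\|_1,G)=m(1+t^2)+\Big(\tbinom n2-m\Big)\mathbb E(|z|-t)_+^2 .$$
Taking $t^2=2\log(n/\bar d)$ gives at most $r_1+2m\le4m\ell$. The lower bound is trivial if $\bar d\ge n/4$. Otherwise there are at least $n^2/4$ non-edges. A risk of at most $4m\ell$ then forces $(t+2)^2\ge2\log(n/\bar d)-C\log\ell$, so $mt^2\ge r_1-C\eta$.

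For part 2, put
$$\mu(k)=\sqrt{\tfrac12\log\frac n{\max(k,\bar d)}} .$$
We first show that a row-wise ball that absorbs the noise must be large.

**Lemma 9.** Let $B$ be the unit ball of a symmetric norm, and let $K_B=\{U+U^T:U_{i*}\in B\text{ for all }i\}$, where $U$ has zero diagonal. If $\mathbb E\operatorname{dist}^2(Z,K_B)\le2m\ell$, then $B$ contains the vector $v$ with $v_k=(\mu(k)-C\sqrt{\log\ell})_+$.

*Proof.* Let $k_0=\lceil\bar d\ell^4\rceil$. For $k_0\le k\le n-1$, define $t_k$ by $P(|z|>t_k)=k/(n-1)$. The Gaussian lower tail bound gives $t_k\ge2\mu(k)-C$. Let $E_k$ be the graph $\{e:|Z_e|>t_k\}$.

By Markov's inequality and the Chernoff bound, there is a realisation of $Z$ with both of these properties:

- $\operatorname{dist}^2(Z,K_B)\le8m\ell$.
- For every such $k$, all degrees of $E_k$ lie in $(1\pm1/\ell)k$.

Fix it, and let $W=U+U^T$ be the nearest point of $K_B$. Sort the absolute values in each row of $U$ and average the rows. The resulting vector $u$ lies in $B$.

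Since $|E_k|\ge8m\ell$, Cauchy–Schwarz gives $\sum_{e\in E_k}|Z_e-W_e|\le|E_k|$. Hence
$$(1+1/\ell)\,n\operatorname{top}_k(u)\ge\sum_{e\in E_k}|W_e|\ge(1-1/\ell)\frac{nk}2(t_k-1)_+ .$$
It follows that $\operatorname{top}_k(u)/k\ge\mu(k)-C$ for $k\ge k_0$.

The ratio $\operatorname{top}_k(u)/k$ is non-increasing, and $\mu(1)-\mu(k_0)\le C\sqrt{\log\ell}$. Thus, with $s=C\sqrt{\log\ell}$,
$$\operatorname{top}_k(u)\ge k(\mu(k)-s)\qquad\text{for all }k.$$
If $k_0>n-1$ this holds trivially, because then $\mu(1)\le s$.

Set $v_k=(\mu(k)-s-1)_+$. When $v_k>0$, inequality (3) gives $\operatorname{top}_k(v)\le k(\mu(k)-s)\le\operatorname{top}_k(u)$. After the last positive coordinate, $\operatorname{top}_k(v)$ is constant. Ky Fan dominance gives $v\in B$. ∎

Now let $B$ be the dual unit ball of $\psi$. Both $r_\Omega$ and $r_{\rm hub}$ are at most $2m\ell$, so we may assume $\rho(R,G)\le2m\ell$. Lemma 8(a) at $X=0$ gives $\mathbb E\operatorname{dist}^2(Z,K)\le2m\ell$.

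For a row-sum norm, $K=K_B$, so $v\in B$. A row with $d_i$ entries equal to $v_{d_i}$ and the rest zero also lies in $B$. Hence $K$ contains the matrix supported on $G$ with entries
$$W_{ij}=v_{d_i}+v_{d_j}.$$

For a hub norm, $K=\{W:W_{i*}\in B\text{ for all }i\}\subseteq K_{B/2}$, so $2v\in B$. Hence $K$ contains the matrix supported on $G$ with entries
$$W_{ij}=2\min(v_{d_i},v_{d_j}).$$

Apply Lemma 8(b) in each case. It remains to replace $v_{d_i}$ by $\sqrt{a_i/2}$. We have
$$\sum_id_i\Big|v_{d_i}-\sqrt{a_i/2}\Big|\le Cm\sqrt{\log\ell}+\sum_id_i\sqrt{\log_+(\bar d/d_i)}\le Cm\sqrt{\log\ell}+2m .$$
All entries are $O(\sqrt\ell)$, so the replacement changes $\|W\|^2$ by $O(\eta)$. ∎

### 6.3 Proof of Theorem 1: part 3

Fix $X$ supported on $G$. Order the $d_i$ edges at node $i$ by decreasing $|X_{ij}|$. Give the $k$th edge the value $U_{ij}=\pm\lambda_k$, with the sign of $X_{ij}$ (positive when $X_{ij}=0$), and set the other entries of $U$ to zero. Then $W=U+U^T$ is a subgradient supported on $G$.

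For $k\le d_i$,
$$\lambda_k\le\sqrt{a_i/2}+\sqrt{\log\ell}+\sqrt{\tfrac12\log(d_i/k)} .$$
Together with (3), this gives $\|W\|^2\le r_\Omega+C\eta$.

Write $D_i=\max(d_i,\bar d)$, $\mu_i=\mu(d_i)$ and $\bar\mu=\mu(1)$. We apply Lemma 8(c) with $T_{ij}=\mu_i+\mu_j$.

The convex function $2s^2+2u^2-(s+u)^2/2$ is at most $2\bar\mu^2$ at the corners of $[0,\bar\mu]^2$, and hence on the whole square. For $0\le s\le\bar\mu$ it follows that
$$\sum_je^{-(s+\mu_j)^2/2}\le e^{-2s^2}\sum_j\frac{D_j}{\bar d}\le2ne^{-2s^2}.\tag{5}$$
Taking $s=\mu_i$ and summing over $i$ gives $\sum_ee^{-T_e^2/2}\le2\sum_iD_i\le8m$.

It remains to divide the clipped noise between the rows. For a non-edge $ij$, put
$$b_{ij}=\min\big\{\mu_i,\ \max(|Z_{ij}|/2,\ |Z_{ij}|-\mu_j)\big\}.$$
Then $b_{ij}+b_{ji}\ge\min(|Z_{ij}|,T_{ij})$. To check this, suppose $\mu_j\le\mu_i$. If $|Z_{ij}|\le2\mu_j$, both terms are at least $|Z_{ij}|/2$. Otherwise $b_{ji}=\mu_j$ and $b_{ij}\ge\min(\mu_i,|Z_{ij}|-\mu_j)$.

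Consequently $\tilde W\in K$ if, for every $i$ and $k$, the $k$th largest $b_{ij}$ is at most $s=\lambda_{d_i+k}$. This is automatic when $s\ge\mu_i$.

Suppose $s<\mu_i$. Then $d_i+k>\ell D_i$, so $k\ge\max(d_i,\ell-1)$. By (5), the expected number of $j$ with $b_{ij}>s$ is at most
$$3ne^{-2s^2}=3(d_i+k)/\ell\le6k/\ell .$$
These events are independent within a row. The probability that $k$ of them occur is at most $(6e/\ell)^{\ell-1}\le n^{-7}$. A union bound over $i$ and $k$, followed by Lemma 8(c), completes the proof. ∎

### 6.4 Proof of Theorem 5

The first lemma shows that a sparse matrix never needs the spectral part of its certificate. We write $A(I,J)$ for the sum of the entries of $A$ in rows $I$ and columns $J$.

**Lemma 10.** Let $W\in K_M$ be supported on $G$, and let $A=A^{\alpha\beta}(W)$. Then
$$A(I,J)\le\alpha|I|+\beta|J|\qquad\text{for all }I,J.\tag{6}$$
Moreover $A=U^0+V^0$ with $U^0,V^0\ge0$, where row $i$ of $U^0$ sums to at most $\min(\alpha,d_i)$ and column $j$ of $V^0$ sums to at most $\min(\beta,d_j)$.

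*Proof.* The matrix $A$ has at most $2M$ non-zero entries, each at most 1. So (6) is immediate if $|I|>2M/\alpha$ or $|J|>2M/\beta$.

Otherwise take a certificate. The semidefinite constraint gives $x,y\ge0$ and $2Q(I,J)\le\sum_{i\in I}x_i+\sum_{j\in J}y_j$. Adding the row constraints over $I$ and the column constraints over $J$ gives (6).

Now regard each entry of $A$ as a supply that may be sent to its row or its column. Rows have capacity $\alpha$ and columns have capacity $\beta$. Inequality (6) is Hall's condition for this transportation problem, so a feasible flow exists by the max-flow min-cut theorem. It defines $U^0$ and $V^0$. Both are bounded entrywise by $A$, which gives the degree bounds. ∎

Low-degree nodes therefore have spare capacity, which we use to absorb the noise. Put $\tilde d_i=d_i+\ell^2$, so that $\sum_i\tilde d_i\le3m\ell^2$, and set
$$T_{ij}^2=\min\Big\{4\ell,\ 2\log_+\frac{\ell^4M}{4\tilde d_i\tilde d_j}\Big\}.$$

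**Lemma 11.** Let $W\in K_M$ be supported on $G$, and form $\tilde W$ as in Lemma 8(c) with these thresholds. Then $P(\tilde W\notin K_M)\le n^{-5}$.

*Proof.* Clearly $\tilde W_{ij}^2\le4\ell$. Fix $\alpha$ and $\beta$. Define the sets of *heavy* rows and columns by
$$I=\{i:\tilde d_i>\alpha/2\},\qquad J=\{j:\tilde d_j>\beta/2\},$$
and call the others *light*. Then $|I|\le6m\ell^2/\alpha$ and $|J|\le6m\ell^2/\beta$. If a light row exists then $\alpha\ge2\ell^2$, and if a light column exists then $\beta\ge2\ell^2$.

Let
$$F_{ij}=\frac{(\min(Z_{ij}^2,4\ell)-\tau_{\alpha\beta})_+}{4\ell}.$$
These entries lie in $[0,1]$. Each is non-zero with probability at most $p=\min\{1,\alpha\beta/(\ell^4M)\}$.

On $I\times J$ we have $\alpha\beta<4\tilde d_i\tilde d_j$, so $T_{ij}^2\le\tau_{\alpha\beta}$ and the clipped noise contributes nothing. It therefore suffices to certify $A^{\alpha\beta}(W)$ plus the part of $F$ outside $I\times J$. We bound its three blocks separately.

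*Light rows, heavy columns.* For $i\notin I$, the sum $\sum_{j\in J}F_{ij}$ has mean at most $p|J|\le6\alpha/\ell^2$. By the Chernoff bound, it is at most $\alpha/8$ except with probability $e^{-\ell^2/4}$.

*Heavy rows, light columns.* In the same way, for $j\notin J$ we have $\sum_{i\in I}F_{ij}\le\beta/8$ except with probability $e^{-\ell^2/4}$.

*Light rows, light columns.* If this block is non-empty, put $t=\sqrt{\alpha\beta}/4\ge\ell^2/2$. Since $n\le2M$, we have $np\le32t^2/\ell^4$. The matrix Bernstein inequality gives $\|F-\mathbb EF\|_{\rm op}\le t$ except with probability $2ne^{-\ell^2/2}$.

Assume all these bounds hold. Starting from Lemma 10, build a certificate as follows.

- Form $U$ from $U^0$ by adding $F$ on $I^c\times J$ and the constant $p$ on $I^c\times J^c$.
- Form $V$ from $V^0$ by adding $F$ on $I\times J^c$.
- Let $Q=F-\mathbb EF$ on $I^c\times J^c$, and zero elsewhere.
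- Let $x_i=\alpha/4$ on light rows and $y_j=\beta/4$ on light columns, and zero on heavy ones.

The entrywise inequality holds because $\mathbb EF_{ij}\le p$. The semidefinite constraint holds because $\|Q\|_{\rm op}\le\sqrt{\alpha\beta}/4$.

Heavy rows of $U$ and heavy columns of $V$ are unchanged, so their constraints hold. A light row uses at most
$$d_i+\frac\alpha8+p\Big\lceil\frac{2M}\beta\Big\rceil+\frac\alpha4\le\frac\alpha2+\frac\alpha8+\Big(\frac{2\alpha}{\ell^4}+1\Big)+\frac\alpha4\le\alpha .$$
A light column uses at most $\beta/2+\beta/8+\beta/4\le\beta$.

A union bound over the rows, the columns and the at most $4\ell^2$ pairs $(\alpha,\beta)$ finishes the proof. ∎

We can now prove the theorem. Given $X$ supported on $G$, choose $W\in\partial R_M(X)$. Setting its entries outside $G$ to zero leaves it a subgradient.

Partition the nodes into the classes
$$P_k=\{i:2^k\le d_i<2^{k+1}\}.$$
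There are at most $2\ell$ classes, and $\sum_k2^k|P_k|\le2m$. Apply (6) to $P_k\times P_l$ with $\alpha=2^k/\ell^2$ and $\beta=2^l/\ell^2$. Summing over $k$ and $l$ gives
$$\|W\|^2\le\sum_{ij\in G}2\log_+\frac{4\ell^8M}{d_id_j}+4\ell\sum_{k,l}\frac{2^k|P_k|+2^l|P_l|}{\ell^2}.$$
The last term is at most $32m$. By (4), the first is at most $r_*+2m+2m\log(2\ell^8M/m)$.

The cost of clipping is
$$\sum_{i<j}e^{-T_{ij}^2/2}\le\sum_{i<j}\Big(n^{-2}+\frac{4\tilde d_i\tilde d_j}{\ell^4M}\Big)\le1+18m .$$
Lemmas 8 and 11 give the result. ∎

### 6.5 Proof of Theorem 3

We construct a prior under which no edge can be located. Keep the classes $P_k$. For $k\le l$, let *block* $(k,l)$ consist of the pairs with one end in $P_k$ and the other in $P_l$. Let $m_{kl}$ be the number of edges of $G$ in it.

Draw $\Gamma$ uniformly from the graphs with the same degrees and block counts as $G$. Call a block *good* if
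$$m_{kl}\ge m/\ell^3\qquad\text{and}\qquad2^{k+l+4}\le m_{kl}/\ell .$$
For a pair $ij$ in a good block, put $\pi_{kl}=2^{k+l+3}\ell/m_{kl}\in[n^{-2},\frac12]$ and $q_{ij}=\exp(2)\,\pi_{kl}$.

**Lemma 12.** If $H$ is a set of pairs in good blocks, then $P(H\subseteq\Gamma)\le\prod_{e\in H}q_e$.

*Proof.* Consider a graph in the support of $\Gamma$ that contains a set $H'$ and a further edge $ij$, with $i\in P_k$ and $j\in P_l$. Suppose $H'$ has $t$ edges in this block.

Choose an edge $uv\notin H'$ with $u\in P_k$ and $v\in P_l$. Require that $v$ is outside the closed neighbourhood of $i$, and that $u$ is outside that of $j$. Each requirement excludes at most $2^{k+l+2}$ edges, so there are at least $m_{kl}-t-2^{k+l+3}$ choices.

Replace $ij,uv$ by $iv,uj$. The result is a simple graph that contains $H'$ and has the same degrees and block counts. Each such graph arises in at most $d_id_j\le2^{k+l+2}$ ways. For a good block and $t\le(1-1/\ell)m_{kl}$, double counting gives
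$$P(ij\in\Gamma\mid H'\subseteq\Gamma)\le\frac{2^{k+l+2}}{m_{kl}/(2\ell)}=\pi_{kl}.$$

Now expose the pairs of $H$ one at a time. We may assume that $H$ has at most $m_{kl}$ pairs in each block. The bound then applies to at least a fraction $1-1/\ell$ of its pairs in each block. Finally, $\pi_{kl}^{1-1/\ell}\le\exp(2)\,\pi_{kl}$. ∎

Let $s=1+\sqrt{\log\ell}$. Put
$$\theta_e=\Big(\sqrt{2\log_+(1/q_e)}-s\Big)_+$$
in good blocks, and $\theta_e=0$ elsewhere. Then $\theta_e\le2\sqrt\ell$. The prior is $X_e=\theta_e\mathbf 1\{e\in\Gamma\}$, which lies in $\mathcal X$.

If $X'$ is a fresh draw from the posterior given $Y$, the Bayes risk is
$$\mathbb E\|X\|^2-\mathbb E\langle X,X'\rangle .$$

**The first term.** Since $\theta$ is constant on blocks, $\|X\|^2=\sum_{e\in G}\theta_e^2$. We compare this with $r_*$ block by block.

- Blocks with $m_{kl}<m/\ell^3$ contain at most $4m/\ell$ edges in total. They contribute at most $Cm$ to $r_*$.
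- In the other blocks that are not good, $d_id_j\ge m/(16\ell^4)$. They contribute at most $Cm\log\ell$.
- In a good block, $q_{ij}\le C\ell^4d_id_j/m$. Hence $\theta_{ij}^2\ge2\log(2m/(d_id_j))-C\sqrt{\ell\log\ell}$.

Thus $\|X\|^2\ge r_*-C\eta$.

**The second term.** For a graph $\Gamma'$, define its overlap and likelihood ratio by
$$o(\Gamma')=\sum_{e\in\Gamma\cap\Gamma'}\theta_e,\qquad L(\Gamma')=\prod_{e\in\Gamma'}\exp(\theta_eY_e-\theta_e^2/2).$$
Let $\mathbb E'$ average over $\Gamma'$ drawn from the prior. Let $\bar o$ be the expected overlap of a posterior draw. Jensen's inequality under the posterior gives
$$\bar o\le\mathbb E\log\mathbb E'[\exp(o)L]-\mathbb E\log\mathbb E'L .$$
The subtracted term is the Kullback–Leibler divergence between the laws of $Y$ and $Z$, so it is non-negative.

In the remaining term, move the expectation over the noise outside $\Gamma$ inside the logarithm. The factors of $L$ for $e\notin\Gamma$ have mean one. Writing $w_e=\exp(\theta_e+\theta_e^2/2+\theta_eZ_e)$, we obtain
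$$\bar o\le\mathbb E\log\mathbb E'\prod_{e\in\Gamma\cap\Gamma'}w_e\le\mathbb E\sum_{e\in\Gamma,\ \theta_e>0}\log(1+q_ew_e).$$
The last step sums over the possible values of $\{e\in\Gamma\cap\Gamma':\theta_e>0\}$ and uses Lemma 12.

When $\theta_e>0$ we have $\log q_e=-(\theta_e+s)^2/2$, so $q_ew_e\le\exp(\theta_e(Z_e+1-s))$. Each summand therefore has mean at most
$$\log2+\theta_e\,\mathbb E\big(z-\sqrt{\log\ell}\big)_+\le3 .$$
Hence $\mathbb E\langle X,X'\rangle\le2\sqrt\ell\,\bar o\le6m\sqrt\ell$. The Bayes risk, and so the worst-case risk, is at least $r_*-C\eta$. ∎

### 6.6 Proofs of the corollaries

*Corollary 2.* We have $r_1+r_*=2\sum_{ij\in G}(a_i+a_j)$. The two inequalities follow from
$$a_i+a_j\le(\sqrt{a_i}+\sqrt{a_j})^2\le2(a_i+a_j).$$
By (4), $r_*\ge-2m$. If $m\le n^{2-\epsilon}$ then $\eta=o(r_1)$, so Theorem 1 gives the factor $4+o(1)$. For a star, $r_1\sim2m\ell$ and $r_\Omega\sim m\ell/2$. ∎

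*Corollary 6.* If $\gamma>2$, then $m=\Theta(n)$ and $\sum_kd_k\log d_k=O(n)$. Both $r_1$ and $r_*$ equal $2m\ell+O(m)$, and Theorems 1 and 3 apply.

If $\gamma=2$, then $2m=bn\ell+O(n)$ and $a_k=\log k+O(1)$. Summing gives $\sum_kd_k\log d_k=m\ell+O(m)$. Thus $r_1\sim2m\ell$ and $r_*=2m\log\ell+O(m)$.

Choose a uniformly random oriented edge $(i,j)$. Node $i$ is chosen in proportion to its degree, so $a_i/\ell$ converges in distribution to a uniform variable $u$ on $[0,1]$. By (4), the mean of
$$\Big|a_i+a_j-\log\frac{n^2}{2m}\Big|=\Big|\log\frac{2m}{d_id_j}\Big|$$
is at most $r_*/(2m)+2=O(\log\ell)$. Therefore $(a_i,a_j)/\ell$ converges in distribution to $(u,1-u)$. It follows that
$$\frac{r_\Omega}{m\ell}\to\frac12+\int_0^1\sqrt{u(1-u)}\,du=\frac12+\frac\pi8,\qquad\frac{r_{\rm hub}}{m\ell}\to2\int_0^1\min(u,1-u)\,du=\frac12 .$$
Theorems 1 and 5 give the result. ∎

### 6.7 Proof of Theorem 7

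Let $\Sigma=\Theta^{-1}$ and $\mathcal D=\partial R(\Theta_{\rm off})$. Define the convex function $\phi(V)=\operatorname{dist}^2(V_{\rm off},\sigma\mathcal D)$. We first compare the sampling noise with Gaussian noise.

If $S'$ is an independent copy of $S$, Jensen's inequality gives $\mathbb E\phi(\Sigma-S)\le\mathbb E\phi(S'-S)$. Let $A$ and $B$ be the sum and difference of the two data matrices, divided by $\sqrt2$. They are independent, with independent $\mathcal N(0,\Sigma)$ rows, and
$$S'-S=(A^TB+B^TA)/N .$$

Given $A$, the variable $\langle X,(S'-S)_{\rm off}\rangle=\operatorname{tr}(XA^TB)/N$ is centred Gaussian. Its variance is at most $\sigma_A^2\|X\|^2$, where
$$\sigma_A=\max\big\{\sigma,\ \sqrt{2\kappa}\,\|A\|_{\rm op}/N\big\}.$$
Adding independent centred Gaussian noise can only increase the mean of a convex function. By Lemma 8(a),
$$\mathbb E[\phi(S'-S)\mid A]\le\mathbb E_Z\,\phi(\sigma_AZ)\le2\sigma^2\rho(R,G)+n^2(\sigma_A-\sigma)^2 .$$

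A standard Gaussian $N\times n$ matrix has operator norm above $\sqrt N+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $N\ge n$, this gives
$$n^2\,\mathbb E(\sigma_A-\sigma)^2\le4\kappa^2e^{-N/2}\le C\kappa^2/N .$$
The diagonal of $S-\Sigma$ has mean squared norm at most $2n\kappa^2/N$.

By Markov's inequality, with probability at least $1-\delta$ there is a $W\in\mathcal D$ for which $E=S-\Sigma+\sigma W$ satisfies
$$\|E\|_F^2\le\frac{C\kappa^2r}{\delta N}<\frac1{64\kappa^2}.$$

Let $f$ be objective (1). Along a positive definite segment from $\Theta$ to $\Theta+\Delta$, all eigenvalues are at most $\kappa+\|\Delta\|_F$. Bounding the Hessian of $-\log\det$ there gives
$$f(\Theta+\Delta)-f(\Theta)\ge-\|E\|_F\|\Delta\|_F+\frac{\|\Delta\|_F^2}{2(\kappa+\|\Delta\|_F)^2}.$$
The right side is positive when $\|\Delta\|_F=\kappa$. By convexity the minimiser lies inside that sphere. The same inequality then gives $\|\hat\Theta-\Theta\|_F\le8\kappa^2\|E\|_F$. ∎

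## 7 Conclusion and Discussion

### 7.1 Summary of contributions

With the right weights, the submodular relaxation achieves at least half of the possible leading-order reduction from the $L_1$ risk. On sparse graphs it cannot go below a quarter of that risk, even when the minimax risk is smaller by a factor of order $\log n/\log\log n$. The limitation comes from treating rows separately, and a tractable convex norm with a spectral constraint removes it.

### 7.2 Open problems

Our lower bounds concern worst-case squared error in model (2). They do not cover the ROC curves used in the thesis's experiments. The lower-order terms are also large, so we make no claim that $R_M$ is better on graphs of practical size.

It remains open whether the $m\log\log n$ term can be reduced to $O(m)$ at exponent 2, and whether a single norm can be optimal for all $m$ without the parameter $M$. A cheaper replacement for the semidefinite constraint would also be useful.

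Finally, our spectral bound uses $m\ge n/2$. When most nodes are isolated, the problem includes finding a small planted submatrix, where computational barriers are expected (Ma and Wu, 2015).
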